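# Reusing cross-fitted nuisances in cross-validation: a failure of EP-learning, a repair, and a guarantee for DR-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learners of causal contrasts are often tuned by cross-fitting the nuisance functions once and then cross-validating the second stage. The training pseudo-outcomes then depend on the validation fold. We ask whether this matters. For the EP-learner it matters at first order. In a randomized trial with least squares in both stages, the criterion rewards every parameter inherited from the outcome regression. The tuned EP-learner can collapse to the T-learner, and tuning only its sieve can triple its mean squared error. We give a repair that needs no further nuisance fits and satisfies an oracle inequality for arbitrary learners in both stages. For the DR-learner with standard linear smoothers, we show that no repair is needed, however unstable the nuisance learners are. The proof rests on a new inequality that bounds a bilinear form in the errors of two folds by the largest entry of its matrix.

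## 1 Introduction

### 1.1 Background

Many estimators of the conditional average treatment effect (CATE) work in two stages. The first cross-fits an outcome regression and a propensity score. The second regresses a pseudo-outcome on the covariates. The DR-learner (Luedtke and van der Laan, 2016; Kennedy, 2023) uses a Neyman-orthogonal pseudo-outcome. The EP-learner of van der Laan, Carone and Luedtke (2024), hereafter LCL, uses the predictions of a T-learner, debiased along a sieve. Vansteelandt and Morzywołek (2023) give a related construction. For a suitable deterministic sieve dimension, LCL prove that their learner is oracle-efficient.

Tuning parameters must in practice be chosen from the data. Oracle inequalities for this step assume that the candidates are trained without the validation fold (van der Laan and Dudoit, 2003; Lan and Syrgkanis, 2024). With $J$-fold cross-fitting, this calls for a nuisance fit for every pair of folds. It is much cheaper to compute $J$ fits and use them in every split, which we call *recycling*. The pseudo-outcomes of the training folds are then built from fits that have seen the validation fold.

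The cross-validated EP-learner (LCL, Algorithm 4) recycles. Its authors note the leakage and mention refitting as a costlier alternative. They also remark, without proof, that the procedure is equivalent to an oracle selector under mild conditions. To our knowledge, the effect of the leakage on the selected estimator has not been studied for either learner.

### 1.2 Our contributions

We show that the two learners, although equivalent under suitable deterministic tuning, respond to recycling in opposite ways.

(i) We derive the limit of the recycled criterion for a series EP-learner. Its variance penalty has the wrong sign outside the sieve, and the selected estimator can be worse than the best candidate by a power of $n$ (Theorem 1, Corollary 1).

(ii) We modify the EP-learner so that recycling is valid for arbitrary nuisance and second-stage learners. The result covers the CATE and the conditional relative risk (Theorem 2, Corollary 2).

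(iii) We prove a doubly robust oracle inequality for the unmodified DR-learner with linear smoothers. It needs no stability or entropy condition on the nuisance learners (Theorems 3 and 4).

## 2 Problem setup

### 2.1 Data structure and notation

We observe $n$ independent copies $O_i=(W_i,A_i,Y_i)$ of $O\sim P_0$, with $A\in\{0,1\}$ and $Y\in[0,1]$. Let $\mu_0(a,w)=E(Y\mid A=a,W=w)$ and $\pi_0(a\mid w)=P_0(A=a\mid W=w)$. We write $\|\cdot\|$ for the $L^2(P_0)$ norm and $|\cdot|$ for the Euclidean norm. For a matrix, $\|S\|_{\rm op}$, $\|S\|_F$ and $\|S\|_{\max}$ are the operator norm, the Frobenius norm and the largest absolute entry.

Fix $J\ge2$ and split $[n]$ into folds $\mathcal I_1,\dots,\mathcal I_J$ of size $m=n/J$. Let $j(i)$ be the fold containing $i$, and let $\mathcal T_j=[n]\setminus\mathcal I_j$. The estimates $\mu_{n,j}$ and $\pi_{n,j}$ are measurable functions of $(O_i)_{i\in\mathcal T_j}$. The corresponding T-learner is $\tau_j=\mu_{n,j}(1,\cdot)-\mu_{n,j}(0,\cdot)$.

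In the next two displays, $\mu=\mu_{n,j(i)}$, $\pi=\pi_{n,j(i)}$, $1_a=1(A_i=a)$, and all functions are evaluated at $(a,W_i)$. The cross-fitted pseudo-outcome for arm $a$ is
$$\chi_i^a:=\mu+\frac{1_a}{\pi}(Y_i-\mu)=\mu_0+\xi_i^a+u_i^a+b_i^a,$$
where
$$\xi_i^a=\frac{1_a(Y_i-\mu_0)}{\pi_0},\quad u_i^a=1_a(Y_i-\mu_0)\Big(\frac1\pi-\frac1{\pi_0}\Big)+(1_a-\pi_0)\frac{\mu_0-\mu}{\pi},\quad b_i^a=\Big(\frac{\pi_0}\pi-1\Big)(\mu_0-\mu).\tag{1}$$
These are the oracle noise, a centered nuisance error and the product bias. Dropping the superscript denotes the difference between arms, as in $\chi_i=\chi_i^1-\chi_i^0$.

With $d_j(w)=\max_a\{|\mu_{n,j}-\mu_0|(a,w)+|\pi_{n,j}-\pi_0|(a\mid w)\}$, we measure nuisance error by
$$r_n^2=\frac1n\sum_id_{j(i)}(W_i)^2,\qquad\bar r_n^2=\max_jE\sup_wd_j(w)^2,\qquad B_n^2=\frac1n\sum_{i,a}(b_i^a)^2 .$$
Under positivity, $B_n$ is at most of the order of the product of the two $L^4$ errors. It vanishes when the propensity score is known.

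### 2.2 Statistical goal

The contrast $\theta_0$ minimizes $R_0(\theta)=EL_{\mu_0}(W,\theta)$ over functions with values in a compact interval $\Theta$, where
$$L_\mu(w,\theta)=h(\theta(w))+\sum_a\mu(a,w)h_a(\theta(w)).$$
We write $\mathcal E(\theta)=R_0(\theta)-R_0(\theta_0)$.

**Example 1 (CATE).** Take $h(x)=x^2$, $h_1(x)=-h_0(x)=-2x$ and $\Theta=[-1,1]$. Then $\theta_0=\mu_0(1,\cdot)-\mu_0(0,\cdot)$ and $\mathcal E(\theta)=\|\theta-\theta_0\|^2$.

**Example 2 (conditional relative risk).** Take $h=0$, $h_0(x)=\log(1+e^x)$ and $h_1(x)=h_0(x)-x$. Then $\theta_0=\log\{\mu_0(1,\cdot)/\mu_0(0,\cdot)\}$, provided this function takes values in $\Theta$.

Let $\theta_{j,\lambda}$ be the candidate trained in split $j$ with tuning parameter $\lambda$ from a finite set $\Lambda$. Cross-validation selects a minimizer $\hat\lambda$ of the one-step criterion
$$\mathrm{CV}(\lambda)=\frac1n\sum_{i=1}^n\Big\{h\big(\theta_{j(i),\lambda}(W_i)\big)+\sum_a\chi_i^a\,h_a\big(\theta_{j(i),\lambda}(W_i)\big)\Big\}.\tag{2}$$
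We ask whether $\hat\lambda$ performs as well as the best $\lambda$ when $\theta_{j,\lambda}$ is built from all $J$ nuisance fits.

## 3 Limitations of the cross-validated EP-learner

Consider CATE estimation in a randomized trial whose distribution does not change with $n$. Let $W$ be uniform on $[0,1]$ and let $\pi_{n,j}=\pi_0=1/2$. Let $Y=\mu_0(A,W)+\varepsilon$, where $\varepsilon$ is independent of $(A,W)$ and has variance $\sigma^2/4>0$. Let $\mathcal H_k$ be the span of the first $k$ functions of the cosine basis. Write $\Pi_k$ for the $L^2$ projection onto it, and put $\rho(k)=\|\theta_0-\Pi_k\theta_0\|^2$.

All three regressions are ordinary least squares, without truncation. The outcome regression uses $\mathcal H_M$ in each arm, the debiasing step uses $\mathcal H_k$, and the second stage uses $\mathcal H_\ell$.

Let $\tau$ be the vector with entries $\tau_{j(i)}(W_i)$, and let $\hat\Pi_k$ denote the least squares fit in $\mathcal H_k$ on the training sample. The linear adjustment of LCL (Algorithm 2, Method 2, with the features of their Appendix C.1) gives the pseudo-outcome $\tau+\hat\Pi_k(\chi-\tau)$. For $k\le\ell$, the EP-learner is therefore
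$$\hat\Pi_\ell\,\tau+\hat\Pi_k(\chi-\tau).\tag{3}$$
Every $k\ge\ell$ gives the DR-learner, so we restrict attention to $k\le\ell$. The estimator has $k$ debiased coefficients and inherits another
$$q=\{\min(\ell,M)-k\}_+$$
from the T-learner. As in LCL's Algorithm 4, $\mathrm{CV}(k,\ell)$ is (2) with (3) computed on each $\mathcal T_j$. The final estimator $\hat\theta_{k,\ell}$ is (3) computed on all the data. Define
$$c_J=\frac J{J-1},\qquad c_J'=\frac{J(J^2-J-1)}{(J-1)^3}.$$
Both constants exceed one for every $J\ge2$.

**Theorem 1 (Limit of the recycled criterion).** *Let $M\to\infty$, $M\log n=o(n)$ and $M\le K=O(M)$. Put $s^2=M/n+\rho(\min(\ell,M))$. There is a random variable $C_n$, free of $(k,\ell)$, such that uniformly over $1\le k\le\ell\le K$,*
$$\|\hat\theta_{k,\ell}-\theta_0\|^2=\rho(k+q)+\frac{\sigma^2}n(k+q)+o_p(1)\,s^2,\tag{4}$$
$$\mathrm{CV}(k,\ell)-C_n=\rho(k+q)+\frac{\sigma^2}n(c_Jk-c_J'q)+o_p(1)\,s^2.\tag{5}$$
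*If split $j$ uses $\tau_j(W_i)$ in place of $\tau_{j(i)}(W_i)$ in (3), with $\chi$ unchanged, then (5) holds with $c_J(k+q)$ in place of $c_Jk-c_J'q$.*

Each inherited coefficient adds to the variance but is subtracted in the criterion. More folds do not help. The validation fold enters the training pseudo-outcomes with weight of order $1/J$, but its own noise has variance of order $J/n$.

**Corollary 1 (Failure of oracle selection).**

*(a) In the setting of Theorem 1, suppose that $\rho(M)=o(M/n)$, and let $(\hat k,\hat\ell)$ minimize $\mathrm{CV}$. Let $\hat\tau$ be the T-learner fitted to all the data. Then*
$$\|\hat\theta_{\hat k,\hat\ell}-\hat\tau\|^2=o_p(M/n),\qquad\|\hat\theta_{\hat k,\hat\ell}-\theta_0\|^2=\{1+o_p(1)\}\,\sigma^2M/n.$$
*If the CATE is constant, the library also contains a candidate with squared error $O_p(1/n)$.*

*(b) Fix $\ell=K$ and let $\hat k$ minimize $\mathrm{CV}(\cdot,K)$. For every $L<1+c_J+c_J'$, there are a distribution $P_0$ and sequences $M,K$ such that*
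$$P\big(\|\hat\theta_{\hat k,K}-\theta_0\|^2>L\,\|\hat\theta_{K,K}-\theta_0\|^2\big)\to1.$$

Part (a) concerns the case that motivates EP-learning, in which the CATE is simpler than the outcome regression. An outcome regression of smoothness $\beta$ calls for $M\asymp n^{1/(2\beta+1)}$. With a constant CATE, recycling then loses a factor of this order.

Part (b) concerns Algorithm 4 with a fixed second stage, so that only the sieve is tuned. The factor $1+c_J+c_J'$ always exceeds three. It equals $5$ for two folds and about $3.33$ for ten. Neither part contradicts the theorems of LCL, which concern deterministic sieve dimensions.

## 4 Proposed approach: EP-learning with recycled nuisances

The validation fold reaches the EP-learner by two routes: the offset $\mu_{n,j(i)}$ and the sieve coefficients. Theorem 1 traces the failure to the first. We close that route by using the offset $\mu_{n,j}$ throughout split $j$. Along the second route, orthogonality makes the influence of the validation fold small, and we hide what remains with a little noise.

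> **Algorithm 1.**
>
> *Input:* the data and the $J$ cross-fitted nuisance estimates; spaces $\mathcal H_k=\mathrm{span}(\varphi_1,\dots,\varphi_k)$; a noise level $\nu\in(0,1]$; a finite library $\Lambda$, each element of which specifies a sieve dimension $k\le K$ and a second-stage learner with values in $\Theta$.
>
> 1. Draw independent standard normal variables $g_i^a$ and set $\tilde\chi_i^a=\chi_i^a+\nu g_i^a$.
> 2. For each $j$, $k$ and $a$, regress $\tilde\chi_i^a-\mu_{n,j}(a,W_i)$, $i\in\mathcal T_j$, on $\mathcal H_k$ by minimum-norm least squares. Add the fit to $\mu_{n,j}(a,\cdot)$ to obtain $\mu^*_{j,k}(a,\cdot)$.
> 3. For each $j$ and $\lambda$, apply the learner to the plug-in risk $\sum_{i\in\mathcal T_j}L_{\mu^*_{j,k}}(W_i,\cdot)$ to obtain $\theta_{j,\lambda}$.
> 4. Let $\hat\lambda$ minimize (2) and return $\bar\theta=J^{-1}\sum_j\theta_{j,\hat\lambda}$.

The debiasing is still cross-fitted: up to the added noise, $\mu^*_{j,k}(a,\cdot)$ has the same sieve moments as $\chi^a$. Simply using the in-sample residuals of $\mu_{n,j}$ would also stop the leak, but an interpolating $\mu_{n,j}$ would then receive no correction.

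Let $H_{j,k}$ be the hat matrix of the regression in Step 2. Theorem 2 below uses only the following property.

**(P)** The candidates of split $j$ are $\Theta$-valued measurable functions of $(O_i)_{i\in\mathcal T_j}$, of $(H_{j,K}\tilde\chi^a)_{a=0,1}$, and of independent randomization.

Property (P) also holds if $\mu^*_{j,k}$ is clipped to $[0,1]$, or is a logistic fluctuation of $\mu_{n,j}$ matching the same moments. Either choice keeps the loss of Example 2 convex.

## 5 Theoretical guarantees

### 5.1 An oracle inequality for arbitrary learners

We use the following conditions.

**C1)** *Boundedness and positivity:* $\mu_{n,j}\in[0,1]$ and $\pi_0,\pi_{n,j}\in[\eta,1-\eta]$ for some $\eta>0$.

**C2)** *Regular loss:* $h,h_0,h_1$ are Lipschitz on $\Theta$, $R_0$ is convex, and for some $\gamma>0$, $\mathcal E(\theta)\ge\gamma\|\theta-\theta_0\|^2$ for all $\Theta$-valued $\theta$.

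Condition C2 holds in Example 1. It holds in Example 2 when $\mu_0$ is bounded away from zero. Define
$$\bar{\mathcal E}(\lambda)=\frac1J\sum_j\mathcal E(\theta_{j,\lambda}),\qquad\Gamma_n=\max_jE\sum_{i\in\mathcal T_j}(H_{j,K})_{ii}\,d_{j(i)}(W_i)^2 .$$

**Theorem 2 (Oracle inequality under recycling).** *Assume C1, C2 and (P). For every $\epsilon\in(0,1]$,*
$$E\,\mathcal E(\bar\theta)\le(1+\epsilon)\,E\min_{\lambda\in\Lambda}\bar{\mathcal E}(\lambda)+\frac C\epsilon\left\{\frac{\log(2|\Lambda|)}n+\frac1{\nu^2}\Big(\frac{\Gamma_n}n+EB_n^2\Big)\right\},$$
*where $C$ depends only on $J$, $\Theta$ and the constants in C1 and C2.*

The learners may be discontinuous, so trees, forests and boosting are covered. Terms of order $\log|\Lambda|/n$ and $EB_n^2$ also appear when the candidates are trained on a separate sample (Lan and Syrgkanis, 2024). The price of recycling is the factor $\nu^{-2}$ and the term $\Gamma_n/n$.

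We always have $\Gamma_n\le K\bar r_n^2$. If the leverages are $O(K/n)$, then $\Gamma_n=O(KEr_n^2)$. This tends to zero under LCL's growth condition on the sieve when their nuisance rates hold in mean square.

An oracle inequality is useful only if some candidate is good. The next result confirms this for the CATE. Let $\delta_n=n^{-\alpha/(2\alpha+1)}$.

**C3)** *Sieve and action space:*

- (a) $\varphi_1,\varphi_2,\dots$ are orthonormal in $L^2(P_0)$, $\sup_w\sum_{v\le K}\varphi_v(w)^2=O(K)$, and $K\log n=o(n)$.
- (b) $\mathcal F$ is a convex class of $[-1,1]$-valued functions, compact in supremum norm. For some $\alpha>1/2$, $\sup_{\theta\in\mathcal F}\inf_{f\in\mathcal H_k}\|\theta-f\|_\infty=O(k^{-\alpha})$.
- (c) $\nu\to0$, $K/(n\delta_n^2)\to\infty$, $\bar r_nK^{-\alpha}=o(\delta_n^2)$, and $\bar r_n^2K/n+EB_n^2=o(\nu^2\delta_n^2)$.

Suitable $K$ and $\nu$ exist whenever $\bar r_n=o(n^{-\alpha/(2\alpha+1)^2})$ and $EB_n^2=o(\delta_n^2)$. The first requirement is met by $\bar r_n=O(n^{-1/8})$.

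**Corollary 2 (Oracle performance after tuning).** *In Example 1, assume C1, C3 and $\log|\Lambda|=o(n\delta_n^2)$. Suppose that the library of Algorithm 1 contains empirical risk minimization over $\mathcal F$ with $k=K$. Let $\theta_j^{\rm or}$ be a least squares fit in $\mathcal F$ to the oracle pseudo-outcomes $\theta_0(W_i)+\xi_i$, $i\in\mathcal T_j$. Then, whatever else the library contains,*
$$E\|\bar\theta-\theta_0\|^2\le\{1+o(1)\}\,E\|\theta_1^{\rm or}-\theta_0\|^2+o(\delta_n^2).$$

### 5.2 Validity of recycling for the DR-learner

We now return to the CATE and consider the usual DR-learner, with no sieve and no added noise. Suppose that its vector of held-out predictions is $S_\lambda\chi$, where $S_\lambda$ is an $n\times n$ matrix with zero diagonal that depends only on the covariates. The criterion is then
$$\mathrm{CV}(\lambda)=n^{-1}\{|\chi-S_\lambda\chi|^2-|\chi|^2\}.$$
The validation folds need not be the cross-fitting folds, and leave-one-out validation is included. Throughout this subsection we condition on $W_1,\dots,W_n$ and identify $\theta_0$ with its vector of values at these points.

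The difficulty is the term $u^\top S_\lambda u$. For two distinct folds, the errors of each are functions of the data in the other, so conditioning on either fold does not center their product. The operator norm bounds the contribution to the criterion by $O(r_n^2)$, which is the order of the T-learner's error. The next inequality replaces the operator norm by the largest entry.

**Theorem 3 (Cross-fold inequality).** *Let $Z_1,\dots,Z_m,Z_1',\dots,Z_m'$ be independent. Let $D_i=D_i(Z_i)$ and $D_l'=D_l'(Z_l')$ be centered and $[-1,1]$-valued. Let $\Delta=\Delta(Z_1',\dots,Z_m')$ and $\Delta'=\Delta'(Z_1,\dots,Z_m)$ be arbitrary measurable maps into the unit ball of $\mathbb R^m$. There is a universal constant $C$ such that, for every $m\times m$ matrix $S$ and every $t\ge1$,*
$$P\Big(\Big|\sum_{i,l}S_{il}\,D_i\Delta_i\,D_l'\Delta_l'\Big|>Ct\log(em)\,\|S\|_{\max}\Big)\le e^{-t}.$$

The order $\|S\|_{\max}$ is attained by local averaging. Split $[m]$ into blocks of odd size $k$, and let $S_{il}$ be $1/k$ within blocks and zero otherwise. Let $D_i$ and $D_l'$ be random signs. Take $\Delta_i$ to be $m^{-1/2}$ times the majority of the $D_l'$ in the block of $i$, and define $\Delta'$ symmetrically. Within a block $E\Delta_iD_l'\asymp(mk)^{-1/2}$, so the sum has mean of order $1/k$.

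**C4)** *Smoothers with spread-out weights:* for some $\kappa<\infty$ and every $S\in\{S_\lambda\}$,
$$\|S\|_{\rm op}\le\kappa,\qquad\|S\|_{\max}+\max_l\sum_iS_{il}^2\le\kappa\|S\|_F^2/n.$$

**C5)** *Nondegenerate noise:* $\mathrm{Var}(\xi_i\mid W_i)\ge\sigma_0^2>0$.

Condition C4 holds for leave-one-out $k$-nearest neighbors in $\mathbb R^d$, simultaneously for all $k$, on every design without distance ties. Indeed, $\|S\|_F^2=n/k$, and a point is a neighbor of at most $C_dk$ others (Györfi et al., 2002, Corollary 6.1). It also holds for $J$-fold validation of series regression on $k$ functions, provided that $\sum_{v\le k}\varphi_v^2=O(k)$ and the Gram matrix of each fold has eigenvalues in $[1/2,2]$.

Define the realized error of the held-out predictions and the risk of their oracle counterpart by
$$\mathcal L(\lambda)=n^{-1}|S_\lambda\chi-\theta_0|^2,\qquad\mathcal R(\lambda)=n^{-1}E|S_\lambda(\theta_0+\xi)-\theta_0|^2.$$

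**Theorem 4 (Oracle inequality for the recycled DR-learner).** *Assume C1, C4 and C5. There are $c,C>0$, depending only on $(J,\eta,\kappa,\sigma_0)$, with the following property. For $t\ge1$ and $\epsilon\in(0,c]$, with probability at least $1-C|\Lambda|e^{-t}-P\{r_n^2\,t\log(en)>\epsilon^2\}$, every $\lambda\in\Lambda$ satisfies*
$$|\mathrm{CV}(\lambda)-C_n-\mathcal R(\lambda)|+|\mathcal L(\lambda)-\mathcal R(\lambda)|\le C\epsilon\,\mathcal R(\lambda)+\frac C\epsilon\Big(\frac tn+B_n^2\Big),\tag{6}$$
*where $C_n$ does not depend on $\lambda$. On the same event,*
$$\mathcal L(\hat\lambda)\le(1+C\epsilon)\min_\lambda\mathcal R(\lambda)+\frac C\epsilon\Big(\frac tn+B_n^2\Big).$$

For a library of polynomial size, it follows that $\mathcal L(\hat\lambda)/\min_\lambda\mathcal R(\lambda)\to1$ in probability whenever
$$r_n=o_p(1/\log n)\qquad\text{and}\qquad B_n^2+\frac{\log n}n=o_p\big(\min_\lambda\mathcal R(\lambda)\big).$$
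Beyond the usual product condition, recycling thus requires only a logarithmic $L^2$ rate from the nuisance estimators.

### 5.3 Discussion and related literature

Some restriction on the second stage is needed in Theorem 4, and the noise is needed in Theorem 2. To see this, take $J=2$, $m$ odd, $W$ uniform and a known propensity score of $1/2$. Let $Y$ be an independent fair coin, so that $\theta_0=0$. Let $\mu_{n,j}\equiv1/2+x_j$, where $x_j\in(0,2^{-n})$ encodes the training data of $\mu_{n,j}$.

For $i\in\mathcal I_2$ we have $\big||\chi_i|-1\big|=2x_2$, so a learner trained on fold 2 can recover fold 1. It can predict $(2A_i-1)(2Y_i-1)$ at the validation covariates and $1$ elsewhere. This candidate has squared error one, yet the criterion prefers it to $\theta_0$. When $\nu=0$ and the sieve contains the constants, the same decoding is possible under (P), because $\sum_{i\in\mathcal I_2}\chi_i^1$ and the data in fold 2 determine $x_2$.

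The closest earlier results are the oracle inequalities of van der Laan and Dudoit (2003) and Lan and Syrgkanis (2024). The latter also allow the nuisances to be fitted on the validation sample under a complexity condition, but keep the candidates independent of it. Foster and Syrgkanis (2023) treat arbitrary second-stage learners by fitting the nuisances on a separate sample. This avoids leakage at the cost of dividing the data. With known nuisances, Theorem 4 is a classical type of result (Li, 1987; Arlot and Bach, 2009), and our proof follows that pattern apart from the cross-fold terms.

Leakage through out-of-fold predictions is known to distort tests in pre-validation (Tibshirani and Efron, 2002; Höfling and Tibshirani, 2008; Shang et al., 2025). Theorem 1 has the same source, but there the predictions are covariates and here they are responses. Dependence between cross-fitting folds has been handled by refitting for pairs of folds (Escanciano and Terschuur, 2022) and by locality and stability conditions (Fava, 2026). Theorem 3 uses neither.

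Two of our devices are borrowed. Protecting a holdout sample with noise, and bounding the resulting bias by a change of measure, come from adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016; Xu and Raginsky, 2017). What we add is that the sieve and orthogonality make the required noise negligible. Applying hypercontractivity at a logarithmic exponent, as in the proof of Theorem 3, is standard in the analysis of Boolean functions (O'Donnell, 2014, Chapter 9).

## 6 Conclusion

An orthogonal validation loss does not by itself make recycling safe. The training pseudo-outcome matters as well. That of the DR-learner is orthogonal in every direction, which suffices for linear smoothers with spread-out weights. That of the EP-learner is orthogonal only along the sieve, and cross-validation is drawn to the remaining directions. Algorithm 1 corrects this with the same $J$ nuisance fits.

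Our results are theoretical, and we have not studied the choice of $\nu$ in finite samples. Corollary 2 uses supremum-norm rates, partly because the offset is evaluated on its own training sample. Theorem 4 concerns held-out predictions at the observed covariates. It does not cover the R-learner (Nie and Wager, 2021), whose smoothing weights depend on the estimated propensity score.

## Appendix A. Preliminaries for proofs

### A.1 Notation and conventions

We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on the constants of the result being proved. For $x\in\mathbb R^n$, $x_{(j)}$ denotes $x$ with its entries outside $\mathcal I_j$ set to zero. Other symbols introduced in a proof are local to it.

By (1), for $i\in\mathcal I_j$, each $u_i^a$ is a sum of two products $D_i\Delta_i$. Here $D_i$ is a function of $O_i$ with $|D_i|\le1$ and $E(D_i\mid W_i)=0$. The factor $\Delta_i$ depends only on $W_i$ and the data outside fold $j$, and under C1 it satisfies $|\Delta_i|\le\eta^{-2}d_j(W_i)$. Hence, given all covariates and the data outside fold $j$, the pairs $(\xi_i,u_i)$, $i\in\mathcal I_j$, are independent, centered and bounded. The same holds in each arm.

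### A.2 Standard inequalities

Let $x$ have independent centered coordinates bounded by a constant. For a fixed vector $v$, a fixed matrix $S$ and $t\ge1$, each of the next three bounds holds with probability at least $1-2e^{-t}$.

**(F1)** $|\langle v,x\rangle|\lesssim|v|\sqrt t$ (Hoeffding's inequality).

**(F2)** $|x^\top Sx-Ex^\top Sx|\lesssim\|S\|_F\sqrt t+\|S\|_{\rm op}t$ (Rudelson and Vershynin, 2013, Theorem 1.1).

**(F3)** $|Sx|\le(E|Sx|^2)^{1/2}+C\|S\|_{\rm op}\sqrt t$ (Boucheron et al., 2013, Theorem 6.10).

We also use the following two results.

**(F4)** Let $v_1,\dots,v_N\in\mathbb R^K$ be i.i.d., with $Ev_iv_i^\top=I$ and $|v_i|^2\le C_0K$. For $\epsilon\in(0,1)$, the probability that $\|N^{-1}\sum_iv_iv_i^\top-I\|_{\rm op}>\epsilon$ is at most $2K\exp\{-\epsilon^2N/(3C_0K)\}$ (Tropp, 2012, Theorem 1.1).

**(F5)** A polynomial $Q$ of degree $s$ in independent uniform signs satisfies $\|Q\|_{L^\beta}\le(\beta-1)^{s/2}\|Q\|_{L^2}$ for $\beta\ge2$ (O'Donnell, 2014, Theorem 9.21).

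## Appendix B. Proofs of main results

### B.1 Proof of Theorem 1

Let $\delta^2=M/n$, and let $\phi$ be the vector of the first $K$ basis functions, so that $|\phi|^2\le2K$. Identify elements of $\mathcal H_K$ with their coefficient vectors. Let $\vartheta$ represent $\Pi_K\theta_0$, and let $P_k$ project onto the first $k$ coordinates. In this model $\xi_i=2(2A_i-1)\varepsilon_i$, which has conditional variance $\sigma^2$. Put
$$G_j=\frac1m\sum_{i\in\mathcal I_j}\phi(W_i)\phi(W_i)^\top,\qquad z_j=\frac1m\sum_{i\in\mathcal I_j}\phi(W_i)\xi_i,\qquad z_{-j}=\frac1{J-1}\sum_{j'\ne j}z_{j'}.$$
By (F4), $\|G_j-I\|_{\rm op}=o_p(1)$. The same holds with weights $2\cdot1(A_i=a)$ in the sum. We also note that, whenever $E\{P_k\phi(W)f(O)\}=0$,
$$E\Big|\frac1m\sum_{i\in\mathcal I_j}P_k\phi(W_i)f(O_i)\Big|^2\le\frac{2K}mEf^2\lesssim\delta^2Ef^2.\tag{7}$$

*Step 1: the noise.* We claim that
$$\max_{k\le K}\Big|\langle P_kz_j,z_{j'}\rangle-1(j=j')\frac{J\sigma^2k}n\Big|=o_p(\delta^2),\qquad\max_{k\le K}\frac{|\langle(I-P_k)\vartheta,z_j\rangle|}{\delta^2+\rho(k)}=o_p(1).\tag{8}$$
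The variable $|P_kz_j|^2$ has mean $\sigma^2k/m$. Separating diagonal from off-diagonal terms shows that its variance is $O(k^2/m^3+k/m^2)=o(\delta^4)$. It is monotone in $k$, so Chebyshev's inequality on a grid of spacing $\epsilon K$, with $\epsilon$ arbitrary, gives convergence uniformly in $k$. The same argument applies to $|P_k(z_j+z_{j'})|^2$ for $j\ne j'$. Polarization gives the first claim.

For $x=(I-P_k)\vartheta$, we have $E\langle x,z_j\rangle^4\lesssim|x|^4(n^{-2}+Kn^{-3})$. Hence $P(|\langle x,z_j\rangle|>\epsilon\delta|x|)\lesssim\epsilon^{-4}M^{-2}$. Since $2\delta|x|\le\delta^2+\rho(k)$ and $K=O(M)$, a union bound gives the second claim.

*Step 2: the first stage.* The difference $\mu_{n,j}(a,\cdot)-\Pi_M\mu_0(a,\cdot)$ is the least squares fit, in arm $a$, to $\varepsilon_i+(\mu_0-\Pi_M\mu_0)(a,W_i)$. By (7), the first summand contributes $O_p(\delta)$. The second contributes $o_p(\delta)$, because the basis is complete. Thus $\mu_{n,j}$ is consistent in $L^2$. Replacing the Gram matrices by $I$ and subtracting the two arms gives
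$$\tau_j=P_M(\vartheta+z_{-j})+o_p(\delta).\tag{9}$$
For $i\in\mathcal I_j$, direct calculation gives
$$\chi_i=\theta_0(W_i)+\xi_i+(2A_i-1)\sum_a(\mu_0-\mu_{n,j})(a,W_i).$$
Apply (7) to $\theta_0-\Pi_K\theta_0$ and, conditionally on the other folds, to the last term. This yields
$$y_j:=\frac1m\sum_{i\in\mathcal I_j}\phi(W_i)\chi_i=G_j\vartheta+z_j+o_p(\delta).\tag{10}$$

*Step 3: the candidates.* Let the training sample be some $\mathcal T_j$ or $[n]$. Let $\bar G$, $\bar z$ and $\tilde z$ be the averages of $G_{j'}$, $z_{j'}$ and $z_{-j'}$ over the folds $j'$ that it contains. Suppose that the average of $\phi(W_i)$ times a response equals $\bar Gx+x'$. The fit of that response in $\mathcal H_k$ is then
$$P_kx+(P_k\bar GP_k)^+\{(\bar G-I)(I-P_k)x+x'\}=P_k(x+x')+o_p(1)\{|(I-P_k)x|+|x'|\},$$
uniformly in $k$. By (9), the response $\tau$ has $x=P_M\vartheta$ and $x'=P_M\tilde z+o_p(\delta)$. By (10), the response $\chi-\tau$ has $x=(I-P_M)\vartheta$ and $x'=\bar z-P_M\tilde z+o_p(\delta)$. With $Q=P_{k+q}-P_k$, the coefficient vector $c$ of (3) therefore satisfies
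$$c-\vartheta=P_k\bar z+Q\tilde z-(I-P_{k+q})\vartheta+o_p(1)\,s.\tag{11}$$
The three leading terms are orthogonal. Each is $O_p(s)$, since $k+q\ge\min(\ell,M)$. On the full sample $\tilde z=\bar z=J^{-1}\sum_jz_j$, so (8) gives (4).

*Step 4: the criterion.* Up to a term free of $c$, the average loss on fold $j$ is
$$(c-\vartheta)^\top G_j(c-\vartheta)-2\langle c-\vartheta,y_j-G_j\vartheta\rangle=|c-\vartheta|^2-2\langle c-\vartheta,z_j\rangle+o_p(1)\,s^2.$$
In split $j$,
$$\bar z=z_{-j},\qquad\tilde z=\frac1{J-1}z_j+\frac{J-2}{J-1}z_{-j}.$$
Insert (11) and use (8). The tail of $\vartheta$ contributes $\rho(k+q)-\rho(K)$, and $P_k\bar z$ contributes $c_J\sigma^2k/n$. The term $Q\tilde z$ contributes
$$\frac{J\sigma^2q}n\Big\{\frac1{(J-1)^2}+\frac{(J-2)^2}{(J-1)^3}-\frac2{J-1}\Big\}=-c_J'\frac{\sigma^2q}n.$$
Averaging over $j$ proves (5). If $\tau_j$ is used throughout split $j$, then (11) holds with $\tilde z=z_{-j}$, which proves the last assertion. ∎

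### B.2 Proof of Corollary 1

(a) Either $k+q=\ell\le M$ or $\min(\ell,M)=M$. Hence $s^2\lesssim M/n+\rho(k+q)$. Let $\hat q$ be the value of $q$ at $(\hat k,\hat\ell)$. Comparing $(\hat k,\hat\ell)$ with $(1,M)$ in (5) gives
$$\{1-o_p(1)\}\,\rho(\hat k+\hat q)+\frac{\sigma^2}n\{c_J\hat k+c_J'(M-\hat q)\}\le o_p(M/n).$$
Since $\hat q\le M$, it follows that $\hat k+\hat q=M+o_p(M)$ and $\rho(\hat k+\hat q)=o_p(M/n)$. Now (4) gives the stated error.

The argument for (9) shows that $\hat\tau=P_M(\vartheta+\bar z)+o_p(\delta)$, where $\bar z=J^{-1}\sum_jz_j$. By (11), $\hat\theta_{\hat k,\hat\ell}-\hat\tau=(P_{\hat k+\hat q}-P_M)(\vartheta+\bar z)+o_p(\delta)$, which is $o_p(\delta)$ by (8) and the bounds just obtained. Finally, $\hat\theta_{1,1}=n^{-1}\sum_i\chi_i$ estimates a constant CATE with error $O_p(n^{-1/2})$.

(b) Choose $y>0$ with $L-1<y<c_J+c_J'$, and put $x=(2\alpha y)^{-1/(2\alpha)}$. As $\alpha\to\infty$, $x$ tends to one from below. We may therefore fix $\alpha>1/2$ such that
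$$x<1,\qquad y-c_J'x<c_Jx,\qquad\frac{y+x}{1+1/(2\alpha)}>L.$$
Choose $\theta_0$ with mean zero and $\rho(k)=c_0k^{-2\alpha}$ for all $k\geq 1$. Its coefficients are absolutely summable, so $|\theta_0|\le1/2$ when $c_0$ is small. Take $\mu_0(a,w)=1/2+(a-1/2)\theta_0(w)$ and $\varepsilon=\pm1/4$, so that $Y\in[0,1]$. Set
$$K=\lceil(2\alpha c_0n/\sigma^2)^{1/(2\alpha+1)}\rceil,\qquad M=\lceil xK\rceil.$$

In units of $\sigma^2K/n$, we have $\rho(K)\to1/(2\alpha)$ and $\rho(M)\to y$. In the same units, the right side of (5) tends to $y-c_J'x$ at $k=1$, and is at least $c_Jx-o_p(1)$ uniformly over $k>M$. Thus $\hat k\le M$, and hence $\hat k+\hat q=M$, with probability tending to one. By (4), the selected estimator has squared error $y+x+o_p(1)$ in these units, whereas $\hat\theta_{K,K}$ has squared error $1+1/(2\alpha)+o_p(1)$. ∎

### B.3 Proof of Theorem 2

We condition on any independent randomization used by the learners. Fix $j$ and put $\epsilon'=\epsilon/6$. Let $f_\theta$ be the one-step loss at $\theta$ minus that at $\theta_0$, both computed with $(\mu_{n,j},\pi_{n,j})$. Let $P_{n,j}$ be the empirical measure of fold $j$.

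By C1 and C2, $|f_\theta|\lesssim1$ and $P_0f_\theta^2\lesssim\mathcal E(\theta)$. Let $\beta_j^2$ be the conditional mean of $\sum_a(b_i^a)^2$, for $i\in\mathcal I_j$, given the data in $\mathcal T_j$. Then $J^{-1}\sum_jE\beta_j^2=EB_n^2$, and the Cauchy–Schwarz inequality gives
$$|P_0f_\theta-\mathcal E(\theta)|\le C\beta_j\|\theta-\theta_0\|\le\epsilon'\mathcal E(\theta)+C\beta_j^2/\epsilon.\tag{12}$$

*Step 1: an experiment without leakage.* Write $H=H_{j,K}$, and restrict all vectors to $\mathcal T_j$. For a pair of vectors $x=(x^0,x^1)$, let $\theta_\lambda(x)$ be the candidate obtained in (P) when $H\tilde\chi^a$ is replaced by $H\{\mu_0(a,\cdot)+\xi^a+\nu x^a\}$. For a small constant $c>0$, define
$$X(x)=c\epsilon'm\max_\lambda\big\{|(P_{n,j}-P_0)f_{\theta_\lambda(x)}|-\epsilon'\mathcal E(\theta_\lambda(x))\big\}.$$
Given $g$ and the data in $\mathcal T_j$, the functions $\theta=\theta_\lambda(g)$ and $f_\theta$ are fixed, and fold $j$ is an i.i.d. sample. Since $e^y\le1+y+y^2$ for $|y|\le1$, we can choose $c$ so that
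$$P_0\exp\{\pm c\epsilon'(f_\theta-P_0f_\theta)\}\le\exp\{(c\epsilon')^2P_0f_\theta^2\}\le\exp\{c\epsilon'^2\mathcal E(\theta)\}.$$
Multiplying over the fold and summing over signs and over $\lambda$ gives $Ee^{X(g)}\le2|\Lambda|$.

*Step 2: change of measure.* The actual candidates are $\theta_\lambda(g+s)$, where $s^a=\nu^{-1}H(u^a+b^a)$. The shift $s$ is a function of the data alone. Integrating over $g$ with the data fixed, and translating the Gaussian density, we obtain
$$E\exp\{X(g+s)-\langle s,g\rangle-|s|^2/2\}=Ee^{X(g)}\le2|\Lambda|.$$
Since $E\langle s,g\rangle=0$, Jensen's inequality yields
$$EX(g+s)\le\log(2|\Lambda|)+E|s|^2/2.\tag{13}$$

*Step 3: the size of the shift.* The projection $H$ depends only on the covariates. By Appendix A.1,
$$E|Hu^a|^2\le J\sum_{j'\ne j}E|Hu^a_{(j')}|^2=J\,E\sum_{i\in\mathcal T_j}H_{ii}(u_i^a)^2\lesssim\Gamma_n.\tag{14}$$
Also $\sum_a|Hb^a|^2\le nB_n^2$. Hence $E|s|^2\lesssim\nu^{-2}(\Gamma_n+nEB_n^2)$.

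*Step 4: selection.* Let $\mathrm{CV}_0$ be (2) evaluated at $\theta_0$, and put
$$U=\max_\lambda\big\{|\mathrm{CV}(\lambda)-\mathrm{CV}_0-\bar{\mathcal E}(\lambda)|-2\epsilon'\bar{\mathcal E}(\lambda)\big\}.$$
Averaging (12) and (13) over $j$ bounds $EU$ by a constant multiple of the remainder in the theorem. Since $\hat\lambda$ minimizes the criterion,
$$(1-2\epsilon')\,\bar{\mathcal E}(\hat\lambda)\le(1+2\epsilon')\min_\lambda\bar{\mathcal E}(\lambda)+2U.$$
Finally, $(1+2\epsilon')/(1-2\epsilon')\le1+\epsilon$, and $\mathcal E(\bar\theta)\le\bar{\mathcal E}(\hat\lambda)$ by convexity. ∎

### B.4 Proof of Corollary 2

Fix $j$ and write $H_k=H_{j,k}$, defined for every $k\ge1$. Let $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ be the empirical inner product and norm on $\mathcal T_j$. Let $\hat\theta$ be the candidate named in the corollary, and put $\hat f=\hat\theta-\theta_j^{\rm or}$. Both estimators are projections onto the same convex set. Hence $\|\hat f\|_T^2$ is at most the inner product of $\hat f$ with the difference of their pseudo-outcomes:
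$$\|\hat f\|_T^2\le\big\langle(I-H_K)(\tau_j-\theta_0-\xi)+H_K(u+b)+\nu H_Kg,\ \hat f\big\rangle_T,\qquad g=g^1-g^0.\tag{15}$$

Every $f\in\mathcal F-\mathcal F$ satisfies $\|(I-H_k)f\|_T\lesssim k^{-\alpha}$. For $x=\xi$ or $x=H_Kg$, we have $E\|H_kx\|_T^2\lesssim k/n$ for all $k$. Writing $(I-H_k)f=\sum_{l\ge0}(H_{2^{l+1}k}-H_{2^lk})f$ gives
$$E\sup_{f\in\mathcal F-\mathcal F}|\langle x,(I-H_k)f\rangle_T|\lesssim\sum_{l\ge0}(2^lk/n)^{1/2}(2^lk)^{-\alpha}\lesssim n^{-1/2}k^{1/2-\alpha}.$$
Use this for $\xi$ with $k=K$, and for $H_Kg$ with $k=k_0:=\lceil n\delta_n^2\rceil$. The term of (15) involving $\tau_j-\theta_0$ is at most $C\|\tau_j-\theta_0\|_TK^{-\alpha}$. What remains is at most $\|\hat f\|_T\|H_K(u+b)+\nu H_{k_0}H_Kg\|_T$. By (14) and C3(c),
$$E\|\hat f\|_T^2\lesssim\bar r_nK^{-\alpha}+n^{-1/2}K^{1/2-\alpha}+\bar r_n^2K/n+EB_n^2+\nu\delta_n^2=o(\delta_n^2).$$

By (F4), for large $n$, $\|\cdot\|\le2\|\cdot\|_T$ on $\mathcal H_K$ with probability at least $1-1/n$. On this event C3(b) gives $\|\hat f\|\le2\|\hat f\|_T+CK^{-\alpha}$, and $K^{-\alpha}=o(\delta_n)$. As $\hat f$ is bounded, $E\|\hat f\|^2=o(\delta_n^2)$. The oracle fits $\theta_j^{\rm or}$ are identically distributed, so the result follows from Theorem 2 on letting $\epsilon\to0$ slowly. ∎

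### B.5 Proof of Theorem 3

Assume $\|S\|_{\max}=1$ and call the sum $X$. Put $\beta=2\log(em)$ and $\beta'=\beta/(\beta-1)\le2$. For a tuple $\mathbf i$ of indices and a vector $x$, write $x_{\mathbf i}=\prod_rx_{i_r}$, with empty products equal to one. We first prove two bounds.

*Step 1: tuples of distinct indices.* For every bounded function $f$ of $(Z_1,\dots,Z_m)$,
$$\sum_{\mathbf x}\{E(D_{\mathbf x}f)\}^2\le s!\,\beta^s\|f\|_{L^{\beta'}}^2,\tag{16}$$
where the sum is over $s$-tuples with distinct entries.

To see this, put $c_{\mathbf x}=E(D_{\mathbf x}f)$. Given the $Z_i$, draw independent signs $\varsigma_i$ with conditional means $D_i$. Unconditionally, these signs are independent and uniform. By conditional Jensen and (F5),
$$\Big\|\sum c_{\mathbf x}D_{\mathbf x}\Big\|_{L^\beta}\le\Big\|\sum c_{\mathbf x}\varsigma_{\mathbf x}\Big\|_{L^\beta}\le\beta^{s/2}\sqrt{s!}\,|c|.$$
Since $|c|^2=E(f\sum c_{\mathbf x}D_{\mathbf x})$, Hölder's inequality gives (16).

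*Step 2: tuples of repeated indices.* Let $\mathcal N_v$ be the set of $v$-tuples in which no value occurs exactly once. Then
$$\sum_{\mathbf x\in\mathcal N_v}\|\Delta_{\mathbf x}\|_{L^{\beta'}}\le(C\sqrt v)^v.\tag{17}$$

Let $\zeta_i$ be i.i.d., equal to $2$ with probability $1/3$ and to $-1$ otherwise. They are centered, and all their higher moments are at least one. For a fixed vector $a$ with $|a|\le1$, Hoeffding's inequality therefore gives
$$\sum_{\mathbf x\in\mathcal N_v}|a_{\mathbf x}|\le E\Big(\sum_i|a_i|\zeta_i\Big)^v\le(C\sqrt v)^v.$$
By Hölder's inequality, the left side of (17) is at most
$$|\mathcal N_v|^{1/\beta}\Big(E\sum_{\mathbf x\in\mathcal N_v}|\Delta_{\mathbf x}|^{\beta'}\Big)^{1/\beta'}\le m^{v/\beta}\Big\|\sum_{\mathbf x\in\mathcal N_v}|\Delta_{\mathbf x}|\Big\|_{L^{\beta'}}.$$
Since $m^{v/\beta}\le e^v$, this proves (17).

*Step 3: moments.* Let $p$ be even. The product $D_{\mathbf i}\Delta'_{\mathbf l}$ depends only on the $Z_i$, and $D'_{\mathbf l}\Delta_{\mathbf i}$ only on the $Z'_l$. Hence
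$$EX^p\le\sum_{\mathbf i,\mathbf l\in[m]^p}|E(D_{\mathbf i}\Delta'_{\mathbf l})|\;|E(D'_{\mathbf l}\Delta_{\mathbf i})|.$$
Split $\mathbf i$ into the subtuple $\mathbf x$ of values occurring exactly once and the remainder $\mathbf x^*$. Split $\mathbf l$ likewise into $\mathbf y$ and $\mathbf y^*$. Fix the positions occupied by $\mathbf x$ and $\mathbf y$, which can be done in at most $4^p$ ways, and let $s$ and $s'$ be the lengths of these two subtuples. Also fix $\mathbf x^*\in\mathcal N_{p-s}$ and $\mathbf y^*\in\mathcal N_{p-s'}$.

Put $f_{\mathbf y}=D_{\mathbf x^*}\Delta'_{\mathbf y^*}\Delta'_{\mathbf y}$. By (16), and by Minkowski's integral inequality with $\beta'\le2$,
$$\sum_{\mathbf x,\mathbf y}\{E(D_{\mathbf i}\Delta'_{\mathbf l})\}^2\le(p\beta)^s\sum_{\mathbf y}\|f_{\mathbf y}\|_{L^{\beta'}}^2\le(p\beta)^s\Big\|\Big(\sum_{\mathbf y}f_{\mathbf y}^2\Big)^{1/2}\Big\|_{L^{\beta'}}^2\le(p\beta)^s\|\Delta'_{\mathbf y^*}\|_{L^{\beta'}}^2.$$
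The last step uses $|D_{\mathbf x^*}|\le1$ and $\sum_{\mathbf y}(\Delta'_{\mathbf y})^2\le|\Delta'|^{2s'}\le1$. The other factor satisfies the symmetric bound. By the Cauchy–Schwarz inequality, the sum over $(\mathbf x,\mathbf y)$ is thus at most
$$(p\beta)^{s/2}\|\Delta_{\mathbf x^*}\|_{L^{\beta'}}\cdot(p\beta)^{s'/2}\|\Delta'_{\mathbf y^*}\|_{L^{\beta'}}.$$
Summing over $\mathbf x^*$ and $\mathbf y^*$ with (17), and then over positions, gives $EX^p\le(Cp\beta)^p$. Markov's inequality, with $p$ the even integer in $[t,t+2)$, completes the proof. ∎

### B.6 Proof of Theorem 4

Put $r^2=\epsilon^2/\{t\log(en)\}$. Replace $u_{(j)}$ by zero whenever $\sum_{i\in\mathcal I_j}d_j(W_i)^2>nr^2$. This event depends only on the covariates and the data outside fold $j$, so the structure described in Appendix A.1 is preserved. The replacement has no effect on $\{r_n\le r\}$. Steps 1 and 2 concern the modified vector $u$.

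Fix $S=S_\lambda$, and put
$$e=\xi+u,\qquad\omega=(S-I)\theta_0,\qquad V=n\mathcal R(\lambda),\qquad v=\sqrt V+\sqrt t.$$
By C5, $V\ge|\omega|^2+\sigma_0^2\|S\|_F^2$. The bounds in Steps 1 and 2 hold together with probability at least $1-Ce^{-t}$.

*Step 1: terms involving one fold at a time.* By (F1) and (F2),
$$\big||\omega+S\xi|^2-V\big|\lesssim v\sqrt t.$$
Given the other folds, C4 yields
$$E|Su_{(j)}|^2\lesssim nr^2\max_l\sum_iS_{il}^2\lesssim\epsilon^2V.$$
Apply (F1) and (F3) to each fold, conditionally on the others, and sum over folds. This gives
$$|\langle e,\omega\rangle|\lesssim v\sqrt t,\qquad|Su|\lesssim\epsilon\sqrt V+\sqrt t,\qquad|S^\top e|+\max_j\{|S\xi_{(j)}|+|S^\top\xi_{(j)}|\}\lesssim v.$$

*Step 2: the quadratic form.* Since $S$ has zero diagonal, a conditional application of (F2) gives $|e_{(j)}^\top Se_{(j)}|\lesssim v\sqrt t$. For $j\ne j'$, write
$$e_{(j)}^\top Se_{(j')}=e_{(j)}^\top S\xi_{(j')}+\xi_{(j)}^\top Su_{(j')}+u_{(j)}^\top Su_{(j')}.$$
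Apply (F1) to the first term given the data outside fold $j$, and to the second given the data outside fold $j'$. By Step 1, both are at most $Cv\sqrt t$ in absolute value.

Given the folds other than $j$ and $j'$, the third term is a sum of sixteen forms of the kind in Theorem 3, with $|\Delta|,|\Delta'|\lesssim r\sqrt n$. After rescaling, that theorem and C4 bound it by
$$Ct\log(en)\,nr^2\|S\|_{\max}\lesssim\epsilon^2V.$$
Hence $|e^\top Se|\lesssim v\sqrt t+\epsilon^2V$.

*Step 3: assembly.* On $\{r_n\le r\}$ we have $\chi-\theta_0=e+b$ and $S\chi-\theta_0=(\omega+S\xi)+S(u+b)$. By Step 1, $|\omega+S\xi|\lesssim v$ and $|S(u+b)|\lesssim x:=\epsilon\sqrt V+\sqrt t+|b|$. Therefore
$$|n\mathcal L(\lambda)-V|\lesssim v\sqrt t+vx+x^2\lesssim\epsilon V+(t+|b|^2)/\epsilon.$$
With $nC_n=|\chi-\theta_0|^2-|\chi|^2$, expanding the square gives
$$n\{\mathrm{CV}(\lambda)-C_n-\mathcal L(\lambda)\}=-2\big\{\langle b,S\chi-\theta_0\rangle+\langle e,\omega\rangle+e^\top Se+\langle S^\top e,b\rangle\big\}.$$
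In absolute value, the right side is at most a constant times
$$|b|(v+x)+v\sqrt t+\epsilon^2V\lesssim\epsilon V+(t+|b|^2)/\epsilon.$$
Since $|b|^2\le2nB_n^2$, a union bound over $\Lambda$ proves (6). For the last assertion, apply (6) at $\hat\lambda$ and at a minimizer of $\mathcal R$, and use that $\hat\lambda$ minimizes $\mathrm{CV}$. Taking $c$ small and enlarging $C$ completes the proof. ∎
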